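# Rates of convergence for minimum contrast estimators under a change of norm

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $S$ be the unit ball of a function space whose entropy is of order $\delta^{-p}$, $p>2$, for both the uniform norm and the $\mathbb L^2$-norm. The minimax rate over $S$ is $n^{-1/(2+p)}$, whereas the general bound of Birgé and Massart for minimum contrast estimators is $n^{-1/(2p)}$. We prove that all intermediate rates occur on every such space. Given a regular sequence between these two rates, ends included, and $\lambda<1$, there is an equivalent norm, independent of $n$, such that the estimator computed on its whole unit ball has exactly that worst-case rate over the ball of radius $\lambda$. For the periodic Sobolev, Besov, Hölder and Lipschitz spaces in this range, an explicit equivalent norm gives the minimax rate over the whole unit ball. The contrast must be quadratic up to constants, with a non-degenerate subexponential score. This covers least squares with random design and maximum likelihood for densities bounded away from zero and infinity. In regression, a uniformly convex norm always gives the slowest rate.

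*Mathematics Subject Classification:* 62G05, 62G08, 46B03

## 1 Introduction

This paper deals with unrestricted minimum contrast estimators (M.C.E.), such as maximum likelihood (M.L.E.) and least squares (L.S.E.), on parameter spaces for which the entropy integral diverges. When the entropy with bracketing is of order $\delta^{-p}$ with $p>2$, Birgé and Massart (1993) obtained the rate $n^{-1/(2p)}$ instead of the minimax rate $n^{-1/(2+p)}$. They built subsets of Hölder balls on which the loss is real. They also observed that optimality in this range would have to come from some feature that their assumptions do not capture, and left its nature open. Two questions arise.

1) Can a function space force the slow rate on these estimators?

2) Which rates are possible on a given space?

The classical remedy is to restrict the minimization to a sieve chosen according to $n$ (Birgé and Massart 1998). Work on unrestricted estimators has mostly proceeded class by class. Kur, Dagan and Rakhlin (2019) and Han (2021) found large classes on which they are optimal, sometimes up to logarithms. For those classes the supremum of the empirical process is no larger than the minimax risk. Suboptimality was proved for support functions by Kur, Rakhlin and Guntuboyina (2020), for convex functions by Kur et al. (2024), and for multivariate Lipschitz functions in the preprint arXiv:2612.35456. Kur, Rakhlin and Guntuboyina point out that in all the examples they discuss, the risk has the order of the global Gaussian complexity.

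In the Gaussian sequence model, Chatterjee (2014) and Prasadan and Neykov (2024) express the error through local Gaussian widths. Least squares is optimal there on hyperrectangles, and it can fail on ellipsoids and $\ell_q$-balls (see also Aolaritei et al. 2025). Kur, Putterman and Rakhlin (2023) attribute such failures to bias.

We answer both questions for every space whose uniform and $\mathbb L^2$ entropies are of order $\delta^{-p}$, $p>2$, and for the contrasts described in Sect. 2.

* Every regular rate between $n^{-1/(2+p)}$ and $n^{-1/(2p)}$ is the exact rate of the M.C.E. for some equivalent norm (Theorem 1). The estimator is computed on the unit ball, and the true parameter ranges over the ball of radius $\lambda$, where $\lambda<1$ is prescribed.
* If the space is compatible with a wavelet decomposition, the minimax rate can be obtained with $\lambda=1$ (Theorem 2).
* In regression, every uniformly convex norm gives the rate $n^{-1/(2p)}$ (Theorem 3).

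The optimal estimators use no penalty, and their parameter set does not depend on $n$. Their risk is smaller than the global Gaussian complexity by a power of $n$. It follows that no quantity whose order is preserved by a change to an equivalent norm can determine the rate. Entropy, entropy with bracketing and Rademacher averages localized at the origin are all of this kind.

The mechanism is as follows. With $n$ observations, the empirical contrast can be lowered by about $n^{-1/p}$ through a perturbation of height $n^{-1/p}$ which follows the noise. Such a perturbation is far smaller than the minimax error and does no harm by itself. The harm comes from its competing with the signal for the available norm. In our balls it can be added freely to any function in a sieve of accuracy $\rho_n$, but not to a function which carries finer detail. In order to fit the noise, the estimator therefore places itself close to the sieve.

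The difficulty is that one ball must serve for all $n$. A perturbation which fits the noise at one sample size is a possible signal at a larger one, and the accumulated perturbations must remain bounded in norm.

The idea that a spiky component may act as a regularizer comes from work on interpolation (Bartlett et al. 2020, Haas et al. 2023). Closest to our point of view, Kur and Bizeul (2026) show that the risk of minimum norm interpolation can change under an equivalent norm. They also indicate how a Sobolev norm can be modified to make that estimator optimal. We know of no earlier result of this type for M.C.E. on general spaces.

Section 2 gives the assumptions and the main theorems, and Sect. 3 gives examples. Section 4 contains the general construction and the lower bounds. Two preliminary lemmas are proved in Appendix 1, and Theorem 2 in Appendix 2.

## 2 The abstract model

Let $\mu$ be a probability on $\mathscr X$. We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mu)$, $\|\cdot\|_\infty$ for the uniform norm and $\mathbb B$ for the unit ball of the latter. The logarithms of the corresponding covering numbers of a set $T$, with centres in $T$, are $H_2(\delta,T)$ and $H_\infty(\delta,T)$.

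**(A1)** $S\subset\mathbb B$ is a convex, symmetric, uniformly closed set of measurable functions. For some $p>2$ and $A\ge1$,
$$H_\infty(\delta,S)\le A\delta^{-p}\quad(\delta>0),\qquad H_2(\delta,S)\ge A^{-1}\delta^{-p}\quad(0<\delta\le1/A).$$

Thus $S$ is compact for the uniform norm. We denote its gauge by $\|\cdot\|_S$ and put
$$\sigma_n=n^{-1/(2+p)},\qquad \kappa=p/(2+p).$$

**Definition 1.** An *equivalent ball* is a uniformly closed, convex, symmetric set $S^*$ such that $cS\subset S^*\subset S$ for some $c>0$.

The true parameter $s$ belongs to a set $\bar S$ with $S\subset\bar S\subset\mathbb B$. The observations define an empirical contrast $\gamma_n$, continuous for the uniform norm. An *M.C.E. on* a closed set $T\subset S$ is any measurable minimizer $\hat s$ of $\gamma_n$ over $T$.

We assume that, for each $s\in\bar S$, there are i.i.d. pairs $(X_i,V_i)$ in $\mathscr X\times\mathbb R$ with the two properties below. The constant $B$ does not depend on $s$ or $n$, and we write
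$$\xi(f)=\frac1n\sum_{i=1}^n\big(V_if(X_i)-\mathbb E[V_if(X_i)]\big),\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf^2(X_i).$$

**(A2)** For all $t\in S$,
$$B^{-1}\|t-s\|_n^2\le\gamma_n(t)-\gamma_n(s)+\xi(t-s)\le B\|t-s\|_n^2 .$$

**(A3)** The density of $X_i$ with respect to $\mu$ lies between $1/B$ and $B$, and
$$\mathbb E[\exp(|V_i|/B)\mid X_i]\le B,\qquad \mathbb E[\,|V_i|\mid X_i]\ge1/B .$$

**Definition 2.** A sequence $(\rho_n)$ is an *admissible rate* if it is non-increasing, $\inf_n\rho_{2n}/\rho_n>0$, and $\sigma_n\le\rho_n\le n^{-1/(2p)}$ for all $n$.

**Theorem 1.** *Assume* (A1). *Let $B$, an admissible rate $(\rho_n)$ and $\lambda\in(0,1)$ be given. There is an equivalent ball $S^*$, independent of $n$, such that in every model satisfying* (A2) *and* (A3) *any M.C.E. $\hat s$ on $S^*$ has the following properties.*

(i) *For some constant $C$, all $n$ and all $s\in\bar S$,*
$$\mathbb E_s\|s-\hat s\|^2\le C\Big[\inf_{t\in\lambda S^*}\|s-t\|^2+\rho_n^2\Big].$$

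(ii) *For each $\lambda'\in(0,1]$ there are $c>0$ and $s_n\in\lambda'S^*$ such that*
$$\mathbb P_{s_n}\big[\|s_n-\hat s\|\ge c\rho_n\big]\longrightarrow1 .$$

*In particular, the maximal risk over $\lambda'S^*$ is of exact order $\rho_n^2$ for every $\lambda'\in(0,\lambda]$.*

To reach the boundary of the ball we need more structure. Let $\mathscr X$ be the $d$-dimensional torus with Lebesgue measure. Let $\psi_{k,\nu}$, $k\ge1$, be a periodized orthogonal basis of continuous, compactly supported wavelets for the functions of mean zero, normalized by $\|\psi_{k,\nu}\|_\infty=1$. Level $k$ contains of the order of $2^{kd}$ functions. Their supports have measure $O(2^{-kd})$ and bounded overlap, and $\|\psi_{k,\nu}\|^2\asymp2^{-kd}$. Let $\Delta_k$ be the orthogonal projection on level $k$, and $P_I=\sum_{k\in I}\Delta_k$.

**(A4)** The elements of $S$ are continuous functions of mean zero on the torus. With $\alpha=d/p$, there are $q\in(p,\infty)$ and $A'$ such that $\|P_If\|_S\le A'$ for all $f\in S$ and all bounded intervals $I$, and
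$$\frac1{A'}\Big(2^{-kd}\sum_\nu|a_\nu|^q\Big)^{1/q}\le2^{-k\alpha}\Big\|\sum_\nu a_\nu\psi_{k,\nu}\Big\|_S\le A'\max_\nu|a_\nu|$$
for all $k$ and all coefficients $a_\nu$.

**Theorem 2.** *Assume* (A1) *and* (A4), *and let $B$ be given. The unit ball $S^*$ of the norm* (6.3) *below is an equivalent ball. In every model satisfying* (A2) *and* (A3), *any M.C.E. on $S^*$ satisfies, for some $C$, all $n$ and all $s\in\bar S$,*
$$\mathbb E_s\|s-\hat s\|^2\le C\Big[\inf_{t\in S^*}\|s-t\|^2+\sigma_n^2\Big].$$

*Comments.* Both upper bounds allow the true parameter to lie outside the model. A departure of the order of the rate changes only the constant. The same ball serves for all contrasts and noise distributions with a given $B$.

The ball of Theorem 1 is built from nets, while that of Theorem 2 is given by a formula. We do not know whether $\lambda=1$ is possible under (A1) alone. Nor do our theorems give the rate for the usual Hölder norm, which is not uniformly convex.

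## 3 Illustrations

### A) M.L.E. for density estimation

Let $\bar S$ consist of the functions with $\int t\,d\mu=0$ and $\|t\|_\infty\le1/2$. The observations $X_i$ have density $1+s$, and $\gamma_n(t)=-n^{-1}\sum_i\log(1+t(X_i))$.

Take $V_i=1/(1+s(X_i))$, so that $\mathbb E[V_i(t-s)(X_i)]=0$. The middle term of (A2) is the empirical mean of $x-\log(1+x)$ at $x=(t-s)/(1+s)\in[-2/3,2]$. On this interval the function is comparable with $x^2$. Hence (A2) and (A3) hold with a universal $B$. The Hellinger distance is equivalent to the $\mathbb L^2$-distance on $\bar S$.

### B) Regression models

We observe i.i.d. pairs $(X_i,Y_i)$ with $Y_i=s(X_i)+W_i$, where the law of $(X_i,W_i)$ does not depend on $s$ and $X_i$ has law $\mu$. Let
$$\gamma_n(t)=\frac1n\sum_iF(Y_i-t(X_i)),\qquad 0<\inf F''\le\sup F''<\infty .$$
Assume that $V_i=F'(W_i)$ is centred given $X_i$ and satisfies (A3). Taylor's formula gives (A2), after increasing $B$ if necessary. The choice $F(x)=x^2$ gives the L.S.E.

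In model A), and in model B) with Gaussian errors, $\sigma_n$ is the minimax rate over every equivalent ball (Birgé 1983, Yang and Barron 1999).

### C) Classical function spaces

Let $d/q_0<\alpha<d/2$, with $q_0\le\infty$. Consider a small enough ball of functions of mean zero in a periodic Besov space $B^\alpha_{q_0,r}$, $1\le r\le\infty$, or in $W^{\alpha,q_0}$ when $\alpha$ is an integer.

Such a ball satisfies (A1) with $p=d/\alpha$ (Edmunds and Triebel 1996). It also satisfies (A4) for sufficiently regular wavelets. Indeed, the projections are uniformly bounded on the space, which lies between $B^\alpha_{\infty,1}$ and $B^\alpha_{q_0,\infty}$ (Meyer 1992).

For instance, take densities with bounded second derivatives in dimension $d\ge5$, a case mentioned by Birgé and Massart. Their bound on the squared error is $n^{-2/d}$. On the torus, Theorem 2 gives a ball of the same space on which the M.L.E. has the minimax risk $n^{-4/(4+d)}$. For Lipschitz functions with $d\ge3$, it replaces $n^{-1/d}$ by $n^{-2/(2+d)}$.

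## 4 Construction of the balls and lower bounds

We write $w(T)=\sup_{f\in T}\xi(f)$ and $\delta_k=2^{-k/p}$. The positive constants $C,c$ never depend on $n$ or $s$. Since the loss is bounded, we may assume that $n$ is large.

### A) Preliminaries

**Lemma 1.** *Under* (A1) *there are $b>0$ and finite symmetric subsets $\mathscr N_k,\mathscr G_k$ of $S$, $k\ge0$, containing $0$ and of cardinality at most $\exp(C2^k)$, such that:*

(i) *the $\mathscr N_k$ increase with $k$, and $\mathscr N_k$ is a uniform $\delta_k$-net of $S$;*

(ii) *$\mathscr G_k\subset\delta_k\mathbb B$, and $\mathscr G_k$ contains $\lceil\exp(2^k)\rceil$ points at mutual $\mathbb L^2$-distances larger than $b\delta_k$.*

**Lemma 2.** *Assume* (A1) *and* (A3). *The constants below depend only on $p,A,B$.*

(i) *If $T\subset a\mathbb B$ is uniformly separable, then $\mathbb Ew(T)\le Ca$ and $\mathbb E|w(T)-\mathbb Ew(T)|\le Ca/\sqrt n$.*

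(ii) *There is an integer $J$, independent of $s$, with $cn\le2^J\le n$, such that*
$$\mathbb Ew(\mathscr N_k)+\sum_{j\le k}\mathbb Ew(\mathscr G_j)\le C\delta_k(2^k/n)^{1/2}\quad(k\le J),\tag{4.1}$$
$$\mathbb Ew(S)\le C\delta_J,\qquad \mathbb Ew(\mathscr G_J)\ge c_0\delta_J\quad\text{with }c_0>0.\tag{4.2}$$

(iii) *There is a random variable $D=D(s)\ge0$ with $\mathbb ED\le C\sigma_n^2$ such that, for all $t\in S$,*
$$\|t-s\|^2\le8B\|t-s\|_n^2+D,\qquad \|t-s\|_n^2\le8B\|t-s\|^2+D .$$

Since $p>2$, we have $n^{-1/2}\ll\sigma_n^2\ll\delta_J\ll\sigma_n$.

If $\hat s$ is an M.C.E. on $T$ and $u$ is any point of $T$, possibly random, then (A2) gives
$$B^{-1}\|\hat s-s\|_n^2+\xi(u)-\xi(\hat s)\le B\|u-s\|_n^2 .\tag{4.3}$$
By Lemma 2 (iii),
$$\|\hat s-s\|^2\le C\big[\|u-s\|^2+(\xi(\hat s)-\xi(u))_++D\big].\tag{4.4}$$
For an upper bound it is therefore enough to find a point near $s$ which fits the noise almost as well as $\hat s$ does.

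### B) The parameter space

Put $\varphi(k)=\lfloor-p\log_2\rho_{2^k}\rfloor$. This function is non-decreasing, $0\le\varphi(k)\le\kappa k$, and $\delta_{\varphi(k)}\asymp\rho_{2^k}$.

A *chain* is a finite sequence of integers $1\le k_1<\dots<k_l$ with $k_i\le\varphi(k_{i+1})$ for $i<l$. Let $\beta\in(0,1]$, to be fixed below. A *generator of length $l\ge1$* is a sum
$$x=\beta f+g_1+\dots+g_l,\qquad f\in\mathscr N_{\varphi(k_1)},\quad g_i\in\mathscr G_{k_i},\tag{4.5}$$
where $(k_i)$ is a chain. The generators of length $0$ are the functions $\beta f$, $f\in S$.

Let $T_l$ be the uniformly closed convex hull of the generators of length at most $l$. It is symmetric and compact, and $\beta S\subset T_l\subset(l+1)S$.

Fix an integer $m$ with $\kappa^{-m}>2p$. Let $\omega_i=\omega\lambda^i$ for $i\ge1$, where $\omega$ is determined by $\sum_i\omega_i(im+1)=1$, and put $\Omega=\sum_i\omega_i\le1$. We define $S^*$ as the Minkowski sum
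$$S^*=\sum_{i\ge1}\omega_iT_{im}.\tag{4.6}$$
This set is convex, symmetric and compact, and $\omega_1\beta S\subset S^*\subset S$. It is thus an equivalent ball.

By Lemma 2, with $\theta_0=\min(1/p,\,1/2-1/p)$,
$$\beta\,\mathbb Ew(S)+\sum_{|j-J|>L}\mathbb Ew(\mathscr G_j)\le C(\beta+2^{-\theta_0L})\delta_J .\tag{4.7}$$
We fix $\beta$ and the integer $L$, depending only on $p,A,B$, so that the right-hand side is at most $c_0\delta_J/2$.

### C) The generators at a given sample size

A generator is *timely* if its chain meets $[J-L,J+L]$. Put
$$K=\varphi(J+L),\qquad K'=\varphi(J-L),\qquad U=\operatorname{conv}(\beta\mathscr N_K+\mathscr G_1+\dots+\mathscr G_K).$$
The set $U$ will play the part of a sieve. Admissibility gives $\delta_K\asymp\delta_{K'}\asymp\rho_n$.

Let $R$ be the sum of the deviations $|w(T)-\mathbb Ew(T)|$ for $T=S,\mathscr N_K,\mathscr G_0,\mathscr G_1,\dots$, and let $Y=\sigma_n^2+R$. Lemma 2 (i) gives $\mathbb ER\le C/\sqrt n$, so $\mathbb EY\le C\sigma_n^2$. Since $K\le\kappa(J+L)$, the right-hand side of (4.1) for $k=K$ is at most $C\sigma_n^2$. Therefore
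$$|\xi(x)|\le CY\quad\text{for all }x\in U.\tag{4.8}$$

Let $g^*$ maximize $\xi$ among the sums $g_1+\dots+g_l$, $g_i\in\mathscr G_{k_i}$, whose chain lies in $[J-L,pJ]$. Such a chain has at most $m$ terms, because $k_1\ge J/2$ and $k_{i+1}\ge k_i/\kappa$. Hence
$$g^*\in T_m,\qquad \|g^*\|_\infty\le C\delta_J,\qquad \xi(g^*)\ge w(\mathscr G_J)\ge c_0\delta_J-R.\tag{4.9}$$

**Proposition 1.** (a) *A timely generator $x$ satisfies $x\in U+C\delta_J\mathbb B$ and $\xi(x)\le\xi(g^*)+CY$.*

(b) *Any other generator satisfies $\xi(x)\le\xi(g^*)-c_0\delta_J/2+CY$.*

(c) *For every $l$ and every $x\in T_l$ there is $x'\in U$ such that $\|x-x'\|_\infty\le C\rho_n$ and $x'+g^*\in T_{l+m}$.*

*The constants do not depend on the length of the generators.*

*Proof.* (a) Let $k_i$ be the first index which is at least $J-L$. Then $k_i\le J+L$, so $\varphi(k_1)$ and all the earlier indices are at most $K$. Thus $\beta f+g_1+\dots+g_{i-1}$ belongs to $U$, and (4.8) applies to it.

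The other terms have total uniform norm at most $C\delta_J$. Those with index at most $pJ$ contribute at most $\xi(g^*)$ to $\xi(x)$. The remaining ones contribute at most $\sum_{j>pJ}w(\mathscr G_j)\le C/n+R$.

(b) By (4.7), $\xi(x)\le c_0\delta_J/2+R$. The claim follows from (4.9).

(c) The set of those $x$ for which $x'$ exists is convex, and it is closed because $U$ is compact. We may therefore assume that $x$ is a generator.

If its chain begins with $k_1\le K'$, obtain $x'$ by deleting from (4.5) the terms of index larger than $K'$. Otherwise, and also for length $0$, take $x'=\beta f'$, where $f'\in\mathscr N_{K'}$ is nearest to $f$. In both cases $x'\in U$ and $\|x-x'\|_\infty\le C\delta_{K'}$.

The first index $k^*$ of $g^*$ satisfies $\varphi(k^*)\ge K'$. The chain of $g^*$ can thus be appended to that of $x'$, and $x'+g^*$ is a generator of length at most $l+m$. □

### D) Proof of Theorem 1

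*Upper bound.* Parts (a) and (b) of Proposition 1 give
$$w(S^*)\le\Omega\,\xi(g^*)+CY.\tag{4.10}$$
Let $t\in\lambda S^*$. Since $\lambda\omega_i=\omega_{i+1}$, we can write $t=\sum_{i\ge1}\omega_{i+1}x_i$ with $x_i\in T_{im}$. Take $x_i'$ from part (c) and put
$$u=\omega_1g^*+\sum_{i\ge1}\omega_{i+1}(x_i'+g^*).$$
Then $u\in S^*$, because $g^*\in T_m$ and $x_i'+g^*\in T_{(i+1)m}$. Moreover $\|u-t\|_\infty\le C\rho_n$, and (4.8) gives $\xi(u)\ge\Omega\,\xi(g^*)-CY$. By (4.10) and (4.4),
$$\|\hat s-s\|^2\le C\big[\|t-s\|^2+\rho_n^2+Y+D\big].$$
Taking expectations proves (i).

*Lower bound.* Write $\hat s=\sum_i\omega_ix_i$ with $x_i\in T_{im}$. By compactness, $x_i=(1-\pi_i)y_i+\pi_iz_i$ with $\pi_i\in[0,1]$. Here $y_i$ lies in the closed convex hull of the timely generators of length at most $im$, and $z_i$ lies in that of the other generators of length at most $im$.

Put $\pi=\sum_i\omega_i\pi_i$. The Cauchy–Schwarz inequality gives $\sum_i\omega_i\pi_i(im+1)\le C\sqrt\pi$. Proposition 1 then yields
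$$\hat s\in U+C\sqrt\pi\,S+C\delta_J\mathbb B,\qquad \xi(\hat s)\le\Omega\,\xi(g^*)-\pi c_0\delta_J/2+CY.\tag{4.11}$$

Let $k=K+M$, where $M$ is a constant to be chosen, and suppose that $\|s\|_\infty\le\delta_k$. Applying (4.3) with $u=\Omega g^*\in S^*$ gives $\pi\delta_J\le C(Y+\delta_k^2)$. Now
$$\delta_k^2\le C2^{-2M/p}\rho_n^2\le C2^{-2M/p}\delta_J ,$$
and the event $\{R\le\sigma_n^2\}$ has probability tending to $1$, uniformly in $s$. On this event, for large $n$, we have $\pi\le C2^{-2M/p}$. Hence $\hat s$ belongs to the deterministic set
$$\Phi=U+C2^{-M/p}S+C\delta_J\mathbb B,$$
where $C$ does not depend on $M$.

It remains to find $s$ far from $\Phi$. Fix $\tau\in(0,1]$ with $\tau S\subset\lambda'S^*$ and put $v=\tau b\delta_k/8$. By the chaining decomposition (5.1), the expected supremum over $U$ of the isonormal Gaussian process of $\mathbb L^2(\mu)$ is at most $C\sum_{j\le K}\delta_j2^{j/2}\le C\delta_K2^{K/2}$. Sudakov's inequality and (A1) give
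$$H_2(v,U)\le C\delta_K^22^K/v^2\le C_\tau2^{K+2M/p},\qquad H_2(v,C2^{-M/p}S)\le C_\tau2^K .$$
For large $n$ we also have $C\delta_J\le v$. Thus $\Phi$ is covered by $\exp(2C_\tau2^{K+2M/p})$ balls of radius $3v$. Since $p>2$, we can fix $M$ so that this number is smaller than $\exp(2^{k})$.

The set $\tau\mathscr G_k$ contains at least $\exp(2^k)$ points at mutual distances larger than $8v$. One of them, say $s_n$, must therefore be at distance larger than $v$ from $\Phi$. Since $s_n\in\lambda'S^*$, $\|s_n\|_\infty\le\delta_k$ and $v\ge c\rho_n$, this proves (ii). □

### E) Uniformly convex norms

**Theorem 3.** *Assume* (A1) *and that $\|\cdot\|_S$ is uniformly convex. In the regression model of Sect.* 3 B), *any M.C.E. on $S$ satisfies, for each $\lambda\in(0,1]$ and large $n$,*
$$c\,n^{-1/p}\le\sup_{s\in\lambda S}\mathbb E_s\|s-\hat s\|^2\le C\,n^{-1/p}.$$

The usual norm of $W^{\alpha,q_0}$, with $q_0<\infty$ and $d/q_0<\alpha<d/2$, is therefore as bad as an equivalent norm can be.

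*Proof.* The upper bound follows from (4.4) with $u=s$ and from (4.2).

Let $k=\lfloor J/2\rfloor+M$ and $v=\lambda b\delta_k/4$. For a small $\varepsilon>0$, independent of $k$, the set $\varepsilon S$ is covered by fewer than $\exp(2^k)$ balls of radius $v$. Some $s\in\lambda\mathscr G_k$ is therefore at distance larger than $v$ from $\varepsilon S$.

Let $\hat s_+$ and $\hat s_-$ be the estimators for the parameters $s$ and $-s$, computed with the same $(X_i,W_i)$. Suppose that both errors are at most $v$. Then $(\hat s_+-\hat s_-)/2$ is within $v$ of $s$, so it is not in $\varepsilon S$. By uniform convexity, $z=(\hat s_++\hat s_-)/2$ belongs to $(1-\varepsilon')S$, where $\varepsilon'>0$ depends only on $\varepsilon$ and $S$. Also $\|z\|\le v$.

Take $u=z+\varepsilon'g\in S$, where $g$ maximizes $\xi$ on $\mathscr G_J$. Averaging (4.3) over the two parameters gives
$$\varepsilon'w(\mathscr G_J)\le C\big[\delta_k^2+D(s)+D(-s)\big]\le C\big[2^{-2M/p}\delta_J+D(s)+D(-s)\big].$$
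For a large fixed $M$, Lemma 2 shows that this event has probability tending to $0$. For large $n$, one of the two parameters therefore gives an error larger than $v$ with probability at least $1/3$. Finally, $v^2\ge cn^{-1/p}$. □

## 5 Appendix 1

We prove here Lemmas 1 and 2. The inequalities of Bernstein, Hoeffding, Efron–Stein and Sudakov, as well as symmetrization and contraction, can be found in Boucheron et al. (2013).

*Proof of Lemma 1.* Take $\mathscr N_0=\{0\}$, and obtain $\mathscr N_k$ by adding to $\mathscr N_{k-1}$ a minimal uniform $\delta_k$-net and its opposite.

Choose $b$ with $2b\le1/A$ and $A^{-1}(2b)^{-p}\ge A+1$. By (A1), $S$ contains at least $\exp((A+1)2^k)$ points at mutual $\mathbb L^2$-distances larger than $2b\delta_k$. Some uniform ball of radius $\delta_k$ contains $\lceil\exp(2^k)\rceil$ of them, say the $f_i$. Let $\mathscr G_k$ consist of the functions $\pm(f_i-f_1)/2$. □

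Successive approximation in the nets gives
$$\mathscr N_k\subset\mathscr D_1+\dots+\mathscr D_k,\qquad \mathscr D_j=(\mathscr N_j-\mathscr N_{j-1})\cap\delta_{j-1}\mathbb B,\qquad \log\operatorname{Card}\mathscr D_j\le C2^j.\tag{5.1}$$

*Proof of Lemma 2.* (i) The first bound is immediate. Replacing $(X_i,V_i)$ by $(X_i',V_i')$ changes $w(T)$ by at most $a(|V_i|+|V_i'|)/n$. The Efron–Stein inequality gives the second bound.

(ii) For two of the separated points $g,g'$ of $\mathscr G_k$, the variable $(g-g')^2(X_i)/(4\delta_k^2)$ lies in $[0,1]$ and has mean at least $b^2/(4B)$. By Hoeffding's inequality, $\|g-g'\|_n^2\ge b^2\delta_k^2/(2B)$ except with probability $e^{-c_1n}$, for some $c_1\in(0,1]$. Let $J$ be the largest integer with $2^J\le c_1n/8$. With probability at least $1/2$, this separation then holds for all the pairs at level $J$.

For a finite set $T\subset a\mathbb B$ of cardinality $e^H$, Bernstein's inequality gives
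$$\mathbb Ew(T)\le Ca\big(\sqrt{H/n}+H/n\big).$$
We apply this to $\mathscr D_j$ and $\mathscr G_j$ for $j\le k\le J$. The numbers $\delta_j2^{j/2}$ increase geometrically, so (5.1) yields (4.1). Approximating $S$ by $\mathscr N_J$ and using (i) gives $\mathbb Ew(S)\le C\delta_J$.

Let $\varepsilon_i$ be independent random signs and let $T\subset a\mathbb B$ be finite and symmetric. Then
$$2n\,\mathbb Ew(T)+Ca\sqrt n\ \ge\ \mathbb E\max_{f\in T}\sum_i\varepsilon_i|V_i|f(X_i)\ \ge\ B^{-1}\,\mathbb E\max_{f\in T}\sum_i\varepsilon_if(X_i).\tag{5.2}$$
The first inequality is symmetrization. The second follows from Jensen's inequality given the $X_i$ and $\varepsilon_i$, and then from contraction.

We now use the minoration of Talagrand (1993). It states that if $N$ vectors $y$ of $\mathbb R^n$ have coordinates bounded by $a$ and mutual Euclidean distances at least $r$, then
$$\mathbb E\max_y\sum_i\varepsilon_iy_i\ge c\min\big(r\sqrt{\log N},\,r^2/a\big).$$
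On the separation event it applies with $a=\delta_J$, $r=c\delta_J\sqrt n$ and $\log N\ge2^J\ge cn$. The last term of (5.2) is thus at least $cn\delta_J$ for $T=\mathscr G_J$. This proves (4.2).

(iii) If $0\le Z\le1$, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Let $P$ be the law of $X_i$ and $P_n$ the empirical measure. For a family of $N$ functions $f$ with values in $[0,1]$, it follows that the maxima of $(P_nf-2Pf)_+$ and $(Pf/2-P_nf)_+$ have expectations at most $\log(N+1)/n$.

Apply this to $f=(t-s)^2/4$, $t\in\mathscr N_k$, where $\delta_k\asymp\sigma_n$, so that $2^k/n\asymp\sigma_n^2$. Uniform approximation extends the resulting inequalities to all of $S$. □

## 6 Appendix 2

We prove here Theorem 2. The notation of Sects. 4 B) to 4 E) is no longer in use, and $k$ now denotes a wavelet level. We put
$$J=\lfloor d^{-1}\log_2n\rfloor,\qquad \delta=2^{-\alpha J},\qquad 2\theta=\min(d/2-\alpha,\ \alpha-d/q)>0 .$$
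Then $2^{-\alpha\kappa J}\asymp\sigma_n$.

Let $|f|=\sup_I\|P_If\|_S$, the supremum being over bounded intervals. By (A4),
$$\|\Delta_kf\|_\infty\le C2^{-k(\alpha-d/q)}|f|,\qquad \|\Delta_kf\|\le C2^{-k\alpha}|f|,\qquad |P_{[1,x)}f|\le C2^{xd}\|f\|.\tag{6.1}$$
In particular the wavelet series of each $f\in S$ converges uniformly. Since $S$ is closed, $\|f\|_S\le|f|\le A'\|f\|_S$. Also $|P_If|\le|f|$ for every interval $I$.

**Lemma 3.** *Let $w_k=\sup\{\xi(f):f=\Delta_kf,\ |f|\le1\}$ and $R=\sum_k|w_k-\mathbb Ew_k|$. Then $\mathbb ER\le C/\sqrt n$ and, for some positive $C_1,c_2$,*
$$\mathbb Ew_k\le C2^{k(d/2-\alpha)}n^{-1/2},\qquad \mathbb Ew_k\le C_1\delta\,2^{-2\theta|k-J|},\qquad \mathbb Ew_J\ge c_2\delta .\tag{6.2}$$

*Proof.* The bound on $R$ follows from Lemma 2 (i) and (6.1).

Let $q'=q/(q-1)<2$. A variance computation and the inequality of von Bahr and Esseen (1965) give
$$\mathbb E\,\xi(\psi_{k,\nu})^2\le C2^{-kd}/n,\qquad \mathbb E|\xi(\psi_{k,\nu})|^{q'}\le C2^{-kd}n^{1-q'} .$$
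By (A4) and Hölder's inequality, $w_k\le C2^{-k\alpha+kd/q}\big(\sum_\nu|\xi(\psi_{k,\nu})|^{q'}\big)^{1/q'}$. Hence
$$\mathbb Ew_k\le C2^{-k\alpha}\min\big\{(2^{kd}/n)^{1/2},(2^{kd}/n)^{1/q}\big\},$$
which gives both upper bounds.

By (A4) again, $w_J\ge c\delta\sum_\nu|\xi(\psi_{J,\nu})|$. We have $|\psi_{J,\nu}|\ge c$ on a set of measure at least $c/n$. For $T=\{\pm\psi_{J,\nu}\}$, the last expectation in (5.2) is therefore at least $\mathbb E\max_i|\psi_{J,\nu}(X_i)|\ge c$. Thus $\mathbb E|\xi(\psi_{J,\nu})|\ge c/n$, and we sum over $\nu$. □

**The norm.** Fix an integer $\Gamma\ge2$ with $2\theta(\Gamma-1)\ge d$. Then fix an integer $m$ such that $\varepsilon=\kappa^m$ satisfies $2\Gamma d\varepsilon\le\alpha(1-\kappa)$. Let $L$ be a large integer, depending only on $\theta,C_1,c_2$, and put $M=16m(2L+1)$.

For integers $j\ge1$, consider the window $I_j=[\kappa j,j]$ and the seminorms
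$$N_j'(f)=M\sum_{k\in I_j}2^{-\theta(j-k)}|\Delta_kf|,\qquad N_j''(f)=4m\,|P_{I_j}f|,\qquad N_j=\max(N_j',N_j'').$$
We define
$$\|f\|_*=\sup_{j\ge1}\big[\,|P_{[1,\varepsilon j)}f|+N_j(f)\big].\tag{6.3}$$
Clearly $|f|\le\|f\|_*\le C|f|$, so the unit ball $S^*$ is an equivalent ball.

For real $x>0$ put $r_x(f)=1-|P_{[1,\varepsilon x)}f|$. This quantity is non-increasing in $x$. It measures the room left by the coarse levels, since $f\in S^*$ means that $N_j(f)\le r_j(f)$ for all $j$. The seminorms $N_j'$ will make the estimator give up the intermediate levels, while the $N_j''$ keep the room from shrinking too fast.

**Lemma 4.** *If $N_j(f)\le r_j(f)$ for all $j\le T$, then $r_{x/\varepsilon}(f)\ge r_x(f)/2>0$ for $0<x\le T$.*

*Proof.* For $x\le1$ we have $r_x=r_{x/\varepsilon}=1$. It is thus enough to deduce the statement at $x$ from the statement at $\varepsilon x$.

Split $[\varepsilon x,x)$ into the $m$ intervals $[\kappa^ix,\kappa^{i-1}x)$. If one of them contains integers, these all lie in $I_j$, where $j$ is the largest of them, and $\varepsilon x\le j\le T$. Therefore
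$$r_x-r_{x/\varepsilon}\le|P_{[\varepsilon x,x)}f|\le m\,\frac{r_{\varepsilon x}}{4m}\le\frac{r_x}2.\qquad\square$$

**Proposition 2.** *For large $n$ and all $f,v\in S^*$ there is $u\in S^*$ such that*
$$\|u-f\|\le C\sigma_n,\qquad \xi(v)-\xi(u)\le C\big(\sigma_n^2+\sigma_n\|f-v\|+R\big).$$

*Proof.* Put $K'=\kappa(J-L)$, $K=\kappa(J+2L)$ and $T=2\Gamma J$. For large $n$,
$$\varepsilon T\le J/2\le K'\le K<J-L,\qquad J+2L\le\Gamma J .$$
Write $v=v_0+v_1+v_2+v_3+v_4$, the terms being the projections of $v$ on the levels in
$$[1,K),\quad[K,J-L),\quad[J-L,J+L],\quad(J+L,\Gamma J],\quad(\Gamma J,\infty).$$

Let $r=r_T(v)$ and $a_k=|\Delta_kv|$. Lemma 4 and the bound $Ma_k\le N_k'(v)$ give
$$0<r\le r_k(v)\le2r,\qquad a_k\le2r/M\qquad(J/2\le k\le T).\tag{6.4}$$
Define
$$\zeta=\sum_{K\le k<J-L}2^{-\theta(J-k)}a_k,\qquad \zeta'=2M\zeta/r .$$
By (6.4), $\zeta'\le4\sum_{i>L}2^{-\theta i}\le1$ when $L$ is large. Let $g$ be a function of level $J$ with $|g|\le1$ and $\xi(g)=w_J$. We exchange the intermediate part $v_1$ for a multiple of $g$ by setting
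$$y=v_2+\zeta g+(1-\zeta')v_3=(1-\zeta')(v_2+v_3)+\zeta'v_2+\zeta g .$$

*Claim. We have $N_j(y)\le r_j(v)$ for $J-L\le j\le T$.*

Let $N$ be either $N_j'$ or $N_j''$. Then $N(v_2+v_3)\le N(v)\le r_j(v)$ and $N(\zeta g)\le M\zeta=\zeta'r/2$. By the second expression for $y$, the bound $N(y)\le r_j(v)$ holds whenever $N(v_2)\le r/2$. This condition is always met by $N_j''$, since
$$N_j''(v_2)\le4m(2L+1)\,2r/M=r/2 .$$
It is met by $N_j'$ when $j>J+2L$, since then $N_j'(v_2)\le2r\sum_{i>L}2^{-\theta i}\le r/2$.

Two cases remain for $N_j'$. If $j<J$, then $N_j'(y)=N_j'(v_2)\le N_j'(v)$. If $J\le j\le J+2L$, the window $I_j$ contains all the levels of $v_1$. Removing $v_1$ lowers $N_j'$ by $M2^{-\theta(j-J)}\zeta$, and adding $\zeta g$ raises it by at most the same amount. So again $N_j'(y)\le N_j'(v)$. This proves the claim.

*Definition of $u$.* Let $e=|P_{[1,\varepsilon T)}(f-v)|$ and $\zeta''=\min(1,e/r)$, and put
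$$u=P_{[1,K')}f+(1-\zeta'')y .$$
For $j\le T$ we have $r_j(u)=r_j(f)$, because $\varepsilon T\le K'$. We check the constraints in three ranges.

* If $j<J-L$, then $N_j(u)\le N_j(f)\le r_j(f)$.
* If $J-L\le j\le T$, then $I_j$ does not meet $[1,K')$. The claim and (6.4) give $N_j(u)\le(1-\zeta'')r_j(v)\le(r_j(v)-e)_+\le r_j(f)$.
* If $j>T$, then $N_j(u)=0$, since $\kappa>1/2$ and $u$ has no level above $T/2$. Lemma 4 gives $r_j(u)\ge1-|u|=r_{T/\varepsilon}(u)>0$.

Hence $u\in S^*$. The functions $u$ and $f$ agree on the levels below $K'$, so (6.1) gives $\|u-f\|\le C2^{-\alpha K'}\le C\sigma_n$.

*Control of $\xi(v)-\xi(u)$.* This difference equals $E_1+E_2+E_3$, where
$$E_1=\xi(v_0)-\xi(P_{[1,K')}f)+\xi(v_4),\qquad E_2=\xi(v_1)+\zeta'\xi(v_3)-\zeta w_J,\qquad E_3=\zeta''\xi(y).$$

By (6.2) and the choice of $\Gamma$,
$$E_1\le2\sum_{k<K}w_k+\sum_{k>\Gamma J}w_k\le C(\sigma_n^2+R).$$

By (6.2), (6.4) and the definitions of $\zeta$ and $\zeta'$,
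$$E_2\le\zeta\delta\Big[C_12^{-\theta L}+4C_1\sum_{i>L}2^{-2\theta i}-c_2\Big]+CR .$$
The bracket is negative when $L$ is large, and this is our last requirement on $L$.

Finally, $|\Delta_ky|\le Cr$ for all $k$, so $|\xi(y)|\le Cr(\delta+R)$. Since $\zeta''r\le e\le2$, we get $E_3\le C(e\delta+R)$. By (6.1) and the choice of $\varepsilon$,
$$e\delta\le C2^{d\varepsilon T-\alpha J}\|f-v\|\le C2^{-\alpha\kappa J}\|f-v\|\le C\sigma_n\|f-v\| .$$
Adding the three bounds completes the proof. □

*Proof of Theorem 2.* Let $f\in S^*$ and apply Proposition 2 with $v=\hat s$. By (4.4),
$$\|\hat s-s\|^2\le C\big[\|f-s\|^2+\sigma_n^2+\sigma_n\|f-\hat s\|+R+D\big].$$
We use $\|f-\hat s\|\le\|f-s\|+\|s-\hat s\|$ and absorb the term in $\|s-\hat s\|$ into the left-hand side. Since $\mathbb E(R+D)\le C\sigma_n^2$, the theorem follows. □
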